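# Dropping the Oldest Term Is the Optimal Truncation Schedule for Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NORMA algorithm of Kivinen, Smola, and Williamson keeps its kernel expansion short by dropping the oldest term. We ask whether another schedule for dropping terms would do better. For the regularized risk, the answer is no. For every expansion size $\tau$, we determine the exact minimax regret per trial over all schedules fixed in advance and all ways of choosing the coefficients. In natural units it is $\cot^2((\tau+1)\varphi)\sim\pi^2/(4\tau)$, where $\sin((\tau+1)\varphi)=\cos^{\tau+1}\varphi$. The sliding window attains this value once NORMA's geometric weights, which lose a factor of order $\ln\tau$, are replaced by another explicit table.**

**The lower bound holds at every horizon, even for a learner that knows the data in advance. It rests on a sharp inequality for sparse triangular matrices, which extends a theorem of Lachance, Saff, and Varga on polynomials with a prescribed zero. We also find the exact rate for arbitrary removal rules against an adaptive adversary. It is attained by uniformly random removal and is smaller by a factor that tends to $\pi^2/8$.**

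***Index Terms*—Budget algorithms, extremal polynomials, Givens rotations, minimax regret, reproducing kernel Hilbert spaces, truncation.**

## I. Introduction

An online kernel algorithm acquires a new term in its expansion at every trial, so with finite memory it must also give terms up. NORMA [1] shrinks the old coefficients geometrically and keeps the last $\tau$ terms. The justification is that the oldest terms are small, so the truncated hypothesis is close to the untruncated one. This shows that truncation does limited harm, but not that it makes the best use of $\tau$ terms.

### A. Questions About Truncation

First, is the oldest term the right one to drop? One could instead keep a few examples for a very long time, thin out the past at several time scales, or empty the memory in batches. The learner is compared with the best single function for the whole sequence, so one might expect a sample of the whole past to serve better than a record of its end.

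Second, what are the best coefficients for the retained terms, and what regret remains when they are used?

Third, how much is gained if the term to be dropped may depend on the data or on random choices?

Our main result answers the first question: no schedule has a smaller regret rate than the sliding window, for any $\tau$. We answer the second with an exact rate, and the third with an exact rate against adaptive adversaries.

### B. Related Work

For convex Lipschitz losses, Theorem 6 of [1] gives regularized regret $O(m^{1/2})$ over $m$ trials, using about $t^{1/2+\epsilon}$ terms at trial $t$. Later budget algorithms remove the oldest support vector [2], a random one [3], or half of them [4]. These three papers prove mistake bounds.

Wang, Crammer, and Vucetic [5] bound the regularized regret in terms of the errors caused by budget maintenance. The closest upper bound we know is due to Zhao *et al.* [6], who use random removal. With uniform sampling and $\lambda\eta=1/\tau$, their inequality (11) gives an expected rate of $4/\tau$ in our units, for the comparison functions allowed there. We obtain asymptotically $\pi^2/(4\tau)$ with a fixed schedule and $2/\tau$ with randomization, and we match each rate from below for every $\tau$. We know of no earlier result that identifies an optimal schedule. The bounded recall model of [7] is different, since it restricts the learner's information rather than the span of its hypothesis.

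Without a budget, the quadratic game we use has logarithmic regret [8], [9]. With a budget, it leads to Halász's problem on polynomials with a zero on the unit circle. Lachance, Saff, and Varga [10] proved that among polynomials of degree at most $\tau$ with $p(0)=1$ and $p(1)=0$, the least maximum modulus on the circle is

$$\sec^{\tau+1}\frac{\pi}{2(\tau+1)}.\tag{1}$$

See [11] for the history. Our weights come from a relative of their polynomial, generated by a standard lossless lattice [12], and we claim no novelty for the polynomial itself. Polynomials describe only time-invariant rules on a sliding window. Our main task is to prove the same bound without either restriction.

We also borrow the energy gain view of online learning [13], the use of Gram matrices to find worst cases [14], a decomposition of sparse semidefinite matrices [15], and the forecaster of Vovk, Azoury, and Warmuth [16], [17].

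### C. Outline of the Paper

Section II defines the setting and reduces it to a quadratic game. Section III gives the lower bound for all schedules, and Section IV the matching algorithm. Section V treats general removal rules, and Section VI discusses what remains open. The longer proofs are in the appendices.

## II. Truncated Expansions in Hilbert Space

### A. Risk and Regret

We adopt the assumptions of [1, Sec. V]. Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $k$, and let $S=((x_t,y_t))_{t=1}^m$ satisfy $k(x_t,x_t)\le X^2$. The loss $l$ is convex and $c$-Lipschitz in its first argument, and $l'$ denotes a subgradient in that argument. For $\lambda>0$, put

$$R_{\rm inst}[f,x,y]:=l(f(x),y)+\frac\lambda2\|f\|^2 .$$

The regret of the hypotheses $\mathbf f=(f_1,\dots,f_m)$ is

$$\operatorname{Reg}[\mathbf f,S]:=\sum_{t=1}^mR_{\rm inst}[f_t,x_t,y_t]-\min_{g\in\mathcal H}\sum_{t=1}^mR_{\rm inst}[g,x_t,y_t].$$

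The natural units for hypotheses and for regret are $U:=cX/\lambda$ and $G:=c^2X^2/(2\lambda)$.

### B. Budgets and Schedules

Fix an integer $\tau\ge1$ and write $N:=\tau+1$. A learner has *budget* $\tau$ if it maintains index sets with

$$I_1=\emptyset,\qquad I_{t+1}\subseteq I_t\cup\{t\},\qquad |I_t|\le\tau,\tag{2}$$

and chooses $f_t\in\operatorname{span}\{k(x_i,\cdot):i\in I_t\}$. The coefficients are unrestricted and may depend on discarded examples, so projection steps are allowed.

If the sets $I_t$ are fixed before the data arrive, we call them a *schedule*. The *sliding window* is the schedule $I_t=\{\max(1,t-\tau),\dots,t-1\}$.

### C. Reduction to a Quadratic Game

For vectors $w_t$ and $z_t$, let $\bar z:=m^{-1}\sum_tz_t$ and

$$Q:=\sum_{t=1}^m\|w_t-z_t\|^2-\sum_{t=1}^m\|\bar z-z_t\|^2 .$$

Given unit vectors $z_t\in\mathbb R^d$, the associated *linear instance* has the linear kernel, examples $(x_t,y_t)=(Xz_t,1)$, and the soft margin loss $c\max(0,\rho-yf(x))$ with $\rho=UX$.

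*Lemma 1:* Write $f_t=Uw_t$.

a) On any instance, the vectors

$$z_t:=-\frac{l'(f_t(x_t),y_t)}{cX}\,k(x_t,\cdot)\tag{3}$$

satisfy $\|z_t\|\le1$ and $\operatorname{Reg}[\mathbf f,S]\le GQ$.

b) On the linear instance associated with $(z_t)$, we have $\operatorname{Reg}[\mathbf f,S]\ge GQ$.

*Proof:* For $g=Uu$, convexity gives

$$\begin{aligned}R_{\rm inst}[f_t,x_t,y_t]-R_{\rm inst}[g,x_t,y_t]&\le-cX\langle z_t,f_t-g\rangle+\tfrac\lambda2(\|f_t\|^2-\|g\|^2)\\&=G\left(\|w_t-z_t\|^2-\|u-z_t\|^2\right).\end{aligned}$$

The sum of the right-hand sides is largest at $u=\bar z$, which proves a). On a linear instance the loss is at least $c(\rho-f(x_t))$, with equality when $\|f\|\le U$. The displayed inequality therefore holds in reverse for $u=\bar z$, which proves b). ∎

### D. Geometric Weights

With learning rate $\eta\in(0,1/\lambda]$ and $\xi=\eta\lambda$, truncated NORMA [1, Fig. 1] is

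$$w_t=\sum_{j=1}^{\min(\tau,t-1)}\xi(1-\xi)^{j-1}z_{t-j}.\tag{4}$$

*Proposition 2:* However $\eta$ is chosen, the worst-case regret per trial of (4), in the limit $m\to\infty$, is at least $(1-o(1))\,G\ln\tau/(2\tau)$ as $\tau\to\infty$.

*Proof:* We have $\|w_t\|\le1$. On a linear instance every trial is therefore a margin error in the sense of [1], and (3) returns the given vectors. Let $r=(1-\xi)^\tau$. The sequence $z_t=1$ gives a rate of at least $Gr^2$. For $z_t=(-1)^t$ and $t>\tau$, we have $|w_t-z_t|\ge1+\xi(1-r)/2$, so the rate is at least $G\xi(1-r)$. Either $r^2\ge\ln\tau/\tau$, or else $r=o(1)$ and

$$\xi\ge1-(\ln\tau/\tau)^{1/(2\tau)}=(1-o(1))\frac{\ln\tau}{2\tau}.\qquad∎$$

## III. A Lower Bound for All Schedules

### A. Definitions

The function $\sin N\varphi-\cos^N\varphi$ increases on $[0,\pi/(2N)]$ and changes sign there. Let $\varphi_\tau$ be its zero, and define

$$\varepsilon_\tau:=\cot^2N\varphi_\tau=\sec^{2N}\varphi_\tau-1.\tag{5}$$

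For example, $\varepsilon_1=9/16$ and $\varepsilon_2=0.4072\ldots$. In general,

$$\varepsilon_\tau\le\frac{\pi^2}{4N}\qquad\text{and}\qquad\lim_{\tau\to\infty}\tau\varepsilon_\tau=\frac{\pi^2}4.\tag{6}$$

Indeed, for $\Theta=N\varphi_\tau$ we have $\cos^2\Theta=1-\cos^{2N}\varphi_\tau\le\Theta^2/N$. Together with $\Theta/\sin\Theta\le\pi/2$, this gives the inequality. It follows that $\Theta\to\pi/2$, and $\varepsilon_\tau\ge N\tan^2\varphi_\tau\ge\Theta^2/N$ gives the limit.

Given a schedule, let $C_t:=I_t\cup\{t\}$. A real $m\times m$ matrix $P$ is *admissible* if, for each $t$, its row $P_t$ is supported on $C_t$ and $P_{tt}=1$. Such a matrix maps the sequence $(z_t)$ to the prediction errors $(z_t-w_t)$. We write $\mathbf 1$ for the column of ones.

### B. Preview

Small regret makes two demands on $P$. The errors must be small on a constant sequence, so $P\mathbf 1$ must be small. The errors must also never have much more energy than the data, so $P$ must be nearly a contraction.

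A contraction can be completed to an isometry by adding a second output, and the constant signal must then be turned almost entirely into that output. A time-invariant filter with $N$ taps can turn it through an angle $\Theta$ in $N$ equal steps, at the price of an energy gain of $\sec^{2N}(\Theta/N)$. A general schedule can spend its memory unevenly, on examples of very different lifetimes. We show that this never lowers the price.

### C. Lower Bounds

*Theorem 3:* Let $P$ be admissible for a schedule with budget $\tau$, and let $D\succeq P^\top P$ be diagonal. Define $\Theta\in[0,\pi/2)$ by $\|P\mathbf 1\|^2=(\operatorname{tr}D)\cos^2\Theta$. Then

$$\operatorname{tr}D\ge m\sec^{2N}(\Theta/N).\tag{7}$$

The proof is in Appendix A. The angle is well defined because $1\le\|P\mathbf 1\|^2\le\operatorname{tr}D$.

To recover the lower bound (1) for a real polynomial $p$, let $P$ be its triangular Toeplitz matrix, take $D=\|p\|_\infty^2I$, and let $m\to\infty$. Theorem 3 allows the rows to vary, their supports to reach arbitrarily far back, and $D$ to be nonconstant. Our main result needs all three freedoms.

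*Theorem 4:* For every $m$ and every schedule with budget $\tau$, there is a linear instance $S$ in $\mathbb R^m$ on which every sequence of hypotheses obeying the schedule satisfies

$$\operatorname{Reg}[\mathbf f,S]\ge G\varepsilon_\tau m.$$

*Proof:* For admissible $P$, put $M_P=P^\top P+\mathbf 1\mathbf 1^\top/m$. Let $D\succeq M_P$ be diagonal, let $v=\operatorname{tr}D/m$, and define $\Theta$ as in Theorem 3. Evaluating the quadratic forms at $\mathbf 1$ gives $v\sin^2\Theta\ge1$. Hence

$$v\ge\max\{\sin^{-2}\Theta,\ \sec^{2N}(\Theta/N)\}\ge1+\varepsilon_\tau,$$

since the first function decreases, the second increases, and they agree at $\Theta=N\varphi_\tau$.

Let $\mathcal K$ be the set of positive semidefinite matrices with unit diagonal. Semidefinite duality [18], with both programs strictly feasible, gives

$$\max_{K\in\mathcal K}\operatorname{tr}(KM_P)=\min\{\operatorname{tr}D:D\text{ diagonal},\ D\succeq M_P\}\ge m(1+\varepsilon_\tau).$$

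The function $\operatorname{tr}(KM_P)$ is continuous, linear in $K$, and convex in $P$. Both domains are convex and $\mathcal K$ is compact. By the minimax theorem [19], a single $K\in\mathcal K$ satisfies $\operatorname{tr}(KM_P)\ge m(1+\varepsilon_\tau)$ for all admissible $P$.

Choose unit vectors $z_t\in\mathbb R^m$ with Gram matrix $K$. Any hypotheses obeying the schedule have $z_t-w_t=\sum_iP_{ti}z_i$ for some admissible $P$. Then $Q=\operatorname{tr}(KM_P)-m\ge\varepsilon_\tau m$, and Lemma 1b) applies. ∎

The sequence $S$ depends only on the schedule, so the bound holds even if the learner is shown $S$ before choosing its coefficients.

## IV. Optimality of the Sliding Window

### A. The Algorithm

Let $\mu_\tau=\tan\varphi_\tau$. Starting from $\Phi_0=1$ and $\Psi_0=\mu_\tau$, define polynomials in $\zeta$ by

$$\Phi_j=\Phi_{j-1}-\mu_\tau\zeta\Psi_{j-1},\qquad\Psi_j=\mu_\tau\Phi_{j-1}+\zeta\Psi_{j-1}.\tag{8}$$

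Define weights by $\Phi_\tau(\zeta)=1-\sum_{j=1}^\tau\beta_j\zeta^j$. With $z_t$ as in (3), the algorithm predicts with $f_t=Uw_t$, where

$$w_t=\sum_{j=1}^{\min(\tau,t-1)}\beta_jz_{t-j}+\gamma_t\hat u_t,\qquad\gamma_t:=\sum_{j=t}^\tau\beta_j.\tag{9}$$

The last term stands in for the examples missing at the start. It is given by

$$\hat u_t:=\frac{\sum_{i<t}\gamma_id_i}{1+\sum_{i\le t}\gamma_i^2},\qquad d_i:=z_i-\sum_{j=1}^{\min(\tau,i-1)}\beta_jz_{i-j}.$$

For $t\le\tau$ the window contains all earlier examples, and for $t>\tau$ we have $\gamma_t=0$. The algorithm therefore obeys the sliding window schedule. After the first $\tau$ trials it is (4) with a different table of weights, at the same cost per trial.

### B. Regret Bounds

*Theorem 5:* Under the assumptions of Section II-A, algorithm (9) satisfies, for every $m$,

$$\operatorname{Reg}[\mathbf f,S]\le G\left(\varepsilon_\tau m+4+7\ln(1+3\tau)\right).$$

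The proof is in Appendix B.

By Theorems 4 and 5, the minimax regret over all schedules with budget $\tau$ is $G\varepsilon_\tau m$, up to an additive term that is logarithmic in $\tau$ and independent of $m$. The minimax rate per trial is exactly $G\varepsilon_\tau$, and dropping the oldest term attains it.

*Corollary 6:* Fix $0<\alpha<1$. The minimax regret over schedules with $|I_t|\le\lceil t^\alpha\rceil$ is of order $Gm^{1-\alpha}$.

*Proof:* For the lower bound, apply Theorem 4 with $\tau=\lceil m^\alpha\rceil$. For the upper bound, restart (9) at each trial $2^j$ with $\tau=\lceil2^{j\alpha}\rceil$. The regret is at most the sum of the regrets on the blocks, and block $j$ contributes $O(G(2^{j(1-\alpha)}+j+1))$. ∎

Thus the expansion sizes used in [1, Th. 6] permit regret of order $m^{1/2-\epsilon}$, and no smaller order, in place of $m^{1/2}$.

## V. General Removal Rules

We now let $I_t$ depend on the data and on random choices. An *adaptive adversary* sees $f_t$ before choosing $(x_t,y_t)$, but does not see future random choices. Define

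$$\beta:=\frac1{N+\sqrt{2N}},\qquad\varepsilon_\tau^*:=(1+\beta)^2-1.$$

The following algorithm uses the random removal idea of [3], [6]. It keeps a buffer of $\tau$ vectors, initially zero, and takes $w_t$ to be $\beta$ times their sum. After trial $t$ it adds $z_t$ and discards one of the $N$ vectors uniformly at random, possibly the new one.

*Theorem 7:* Against every adaptive adversary, this algorithm satisfies

$$E\operatorname{Reg}[\mathbf f,S]\le G\left(\varepsilon_\tau^*m+2N+2\sqrt m\right).$$

Conversely, against every learner with budget $\tau$, an adaptive adversary can force $\operatorname{Reg}[\mathbf f,S]\ge G\varepsilon_\tau^*m$ with probability one, on a linear instance in $\mathbb R^N$.

The proof is in Appendix C.

We have $\varepsilon_1^*=\varepsilon_1$, whereas $\varepsilon_2^*=0.4006\ldots<\varepsilon_2$. Since $\varepsilon_\tau^*\sim2/\tau$,

$$\lim_{\tau\to\infty}\frac{\varepsilon_\tau}{\varepsilon_\tau^*}=\frac{\pi^2}8=1.2337\ldots$$

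Each outcome of the random choices is itself a schedule, to which Theorem 4 applies. The advantage of random removal therefore comes entirely from hiding the schedule from the adversary.

## VI. Discussion

NORMA's truncation combines a choice of which terms to keep with a choice of how to weight them. The first is exactly optimal among schedules. The second loses a logarithmic factor, which the weights (8) recover. For large budgets, the sliding window needs about 23% more terms to match the best removal rule of any kind against an adaptive adversary.

These are worst-case statements over kernels and losses. A particular kernel with rapidly decaying eigenvalues may allow smaller regret. Methods that merge terms into new centers lie outside our model.

We have not determined the exact rate for deterministic rules that inspect the data, although it lies between $G\varepsilon_\tau^*$ and $G\varepsilon_\tau$. The exact rate for randomized rules against a nonadaptive adversary is also open.

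## Appendix A
## Proof of Theorem 3

We add rows to $P$ so that their outer products sum to $D$, reduce the resulting matrix to $D^{1/2}$ by Givens rotations, and follow a potential along the way. Each row carries a clock. When the clock runs out, the row is retired and receives a different potential. Retirement is what controls examples that are stored for a long time.

If $\Theta=0$, the claim follows from $D_{tt}\ge1$. Assume $\Theta>0$, and put

$$\varphi=\Theta/N,\qquad\mu=\tan\varphi,\qquad\kappa=\mu/\varphi,\qquad\chi(b)=\kappa b-\tan b.$$

The function $\chi$ is odd. It is concave on $[0,\pi/2)$, nonnegative on $[0,\varphi]$, and nonpositive on $[\varphi,\pi/2)$. Let

$$\delta:=2\int_0^\varphi\chi(b)\,db=\mu\varphi+\ln\cos^2\varphi\ge0.\tag{10}$$

Let $b_n=\arctan(n\mu)$ and $\Delta_n=b_n-b_{n-1}$. By concavity of the arctangent, $\Delta_n\le\Delta_1=\varphi$. For $|q|\le H$, define

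$$\Gamma_H(q):=2\int_0^{|q|}\sqrt{H^2-x^2}\,dx.$$

Then $\Gamma_H(H\sin b)=H^2(b+\sin b\cos b)$ for $0\le b\le\pi/2$.

For a matrix row $R$ with diagonal entry $r>0$ and sum $p=R\mathbf 1$, and for $0\le s<\pi/2$, the two potentials are

$$Y(R,s):=\ln r^2-\mu(p^2\tan s-s),\qquad Z(R):=\|R\|^2-1+\delta.$$

### A. Three Lemmas

Let $R$ have its diagonal entry in position $i$, let $a$ be another row, and let $\theta=\arctan(a_i/r)$. The Givens rotation that eliminates $a_i$ is the path

$$R(\xi)=R\cos\theta\xi+a\sin\theta\xi,\qquad a(\xi)=a\cos\theta\xi-R\sin\theta\xi,\qquad0\le\xi\le1.$$

Along this path the diagonal entry is $r\cos(\theta(1-\xi))/\cos\theta$, which grows monotonically from $r$ to $r\sec\theta$. The sums $p=R(\xi)\mathbf 1$ and $q=a(\xi)\mathbf 1$ satisfy $p'=\theta q$ and $q'=-\theta p$.

*Lemma 8 (Rotation):* Suppose that $|q|\le H$ throughout the rotation and that $\varphi H^2\le s<\pi/2$. Let $V$ be the total variation of $\Gamma_H(q)$ along the path. Then

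$$Y(R(1),s-\varphi H^2)-Y(R,s)\ge\mu V-\mu\varphi H^2-\delta.$$

*Proof:* Put $\sigma=s-\varphi H^2\xi$ and $F=p^2\tan\sigma-\sigma$. By Cauchy–Schwarz, $|q|\tan\sigma+\sqrt{H^2-q^2}\le H\sec\sigma$. Hence, for almost every $\xi$,

$$\begin{aligned}F'+\left|\frac{d\Gamma_H(q)}{d\xi}\right|&\le2|\theta p|\left(|q|\tan\sigma+\sqrt{H^2-q^2}\right)-\varphi H^2p^2\sec^2\sigma+\varphi H^2\\&\le2|\theta|\,(H|p|\sec\sigma)-\varphi\,(H|p|\sec\sigma)^2+\varphi H^2\\&\le\theta^2/\varphi+\varphi H^2.\end{aligned}$$

Integrating shows that the change in $Y$ is at least $-\ln\cos^2\theta-\kappa\theta^2+\mu V-\mu\varphi H^2$. Finally,

$$-\ln\cos^2\theta-\kappa\theta^2=-2\int_0^{|\theta|}\chi(b)\,db\ge-\delta.\qquad∎$$

*Lemma 9 (Retirement):* If $R$ has at most $n$ nonzero entries, then

$$Z(R)-Y(R,s)\ge-\kappa s(\varphi-\Delta_n).$$

In particular, $Z(R)\ge Y(R,s)$ when $n=1$.

*Proof:* Let $\nu=\mu\tan s$ and $\Lambda=(1+n\nu)/(1+(n-1)\nu)$, and let $e$ be the off-diagonal part of $R$. If $\nu>0$, Cauchy–Schwarz gives

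$$r^2=(p-e\mathbf 1)^2\le(\nu p^2+\|e\|^2)(1/\nu+n-1).$$

Thus $\|R\|^2+\nu p^2\ge\Lambda r^2$, which also holds when $\nu=0$. Since $\Lambda r^2-1\ge\ln(\Lambda r^2)$,

$$Z(R)-Y(R,s)\ge\ln\Lambda+\delta-\mu s.\tag{11}$$

The derivative of $\ln(1+\tan b\tan s)$ with respect to $b$ is $\tan(s-b)+\tan b$. Therefore

$$\ln\Lambda=\kappa s\Delta_n-\int_{b_{n-1}}^{b_n}\left(\chi(s-b)+\chi(b)\right)db.\tag{12}$$

Let $\chi_+$ equal $\chi$ on $[0,\varphi]$ and zero elsewhere. We claim that the integrand is at most $\chi_+(s-b)+\chi_+(b)$. This is immediate if $s\ge b$. If $s<b$, concavity gives $\chi(b-s)\ge\min(0,\chi(b))$, so the integrand $\chi(b)-\chi(b-s)$ is at most $\chi_+(b)$.

The integral in (12) is thus at most $2\int\chi_+=\delta$. Substituting into (11) and using $\mu=\kappa\varphi$ proves the lemma. ∎

*Lemma 10 (Absorption):* For $n\ge1$ and $|q|\le H$,

$$q^2/n\ge\mu\Gamma_H(q)-\mu H^2b_n.$$

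*Proof:* Write $|q|=H\sin b$ with $0\le b\le\pi/2$. The function $n^{-1}\sin^2b-\mu(b+\sin b\cos b)$ has derivative $2\cos b\,(n^{-1}\sin b-\mu\cos b)$. Its minimum is at $b=b_n$, where it equals $-\mu b_n$. ∎

### B. The Sequence of Rotations

By (2), if $i<j$ both belong to $C_t$, then $i\in C_j$. Hence the positive semidefinite matrix $W=D-P^\top P$ has $W_{ij}=0$ whenever $i<j$ and $i\notin C_j$.

It follows, as in [15], that $W=\sum_tA_t^\top A_t$ with each row $A_t$ supported on $C_t$. To see this, let $A_m$ be the last row of $W$ divided by $\sqrt{W_{mm}}$, or zero if $W_{mm}=0$. Then $W-A_m^\top A_m$ is positive semidefinite, its last row and column vanish, and it obeys the same support restriction. Continue downward.

Let $v=\operatorname{tr}D/m$. From now on, divide $D$ by $v$ and all rows $P_t,A_t$ by $\sqrt v$. Then

$$D=\sum_t(P_t^\top P_t+A_t^\top A_t),\qquad\operatorname{tr}D=m,\qquad P_{tt}^2=1/v,$$

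$$\sum_t(P_t\mathbf 1)^2=m\cos^2\Theta,\qquad\sum_t(A_t\mathbf 1)^2=m\sin^2\Theta.\tag{13}$$

We build rows $R_1,\dots,R_m$ in $m$ rounds. In round $t$, set $R_t=P_t$ and $a=A_t$. Then, for $i\in C_t$ in decreasing order, rotate $(R_i,a)$ to eliminate $a_i$.

We claim that during the rotation with $R_i$, both $R_i$ and $a$ are supported on $C_t\cap[1,i]$. This holds in round 1. Suppose that it holds through round $t$. Then each of these rounds ends with $a=0$, and the rows $R_1,\dots,R_t$ form a lower triangular $t\times t$ matrix $L$ with positive diagonal and

$$L^\top L=\sum_{j\le t}(P_j^\top P_j+A_j^\top A_j).$$

If $j\le t$ and $j\notin C_{t+1}$, no later row involves coordinate $j$. Row $j$ of $L^\top L$ therefore agrees with that of $D$ and vanishes off the diagonal. Changing the signs of both row $j$ and column $j$ of $L$ then gives another lower triangular factor with positive diagonal. Such a factor is unique, so row $j$ and column $j$ of $L$ vanish off the diagonal.

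Consequently, each $R_i$ with $i\in C_{t+1}$ starts the next round supported on $C_{t+1}\cap[1,i]$. Since the entries of $a$ are eliminated in decreasing order, the claim follows. Taking $C_{m+1}=\emptyset$ shows that the final matrix is $D^{1/2}$.

### C. The Change of Potential in One Round

Each row is either *active*, with a clock $s_i\in[0,\Theta]$ and potential $Y(R_i,s_i)$, or *retired*, with potential $Z(R_i)$. Row $t$ is created active, with $s_t=\Theta$. We maintain the following order within $C_t$: retired indices precede active ones, and the clocks of active indices are nondecreasing in $i$.

We show that, apart from the creation of row $t$, round $t$ increases the total potential by at least

$$\mu(A_t\mathbf 1)^2\cot\Theta-(N-1)\delta.\tag{14}$$

First retire the smallest index of $C_t$ if it is still active. Its row has one nonzero entry, so by Lemma 9 the potential does not decrease.

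Follow $q=a\mathbf 1$ continuously through the rotations of the round. Let $H_i$ be the maximum of $|q|/\sin\Theta$ from the start of the round to the end of the rotation with $R_i$. Call $i\in C_t$ a *survivor* if it is active and $\varphi H_i^2\le s_i$. Since $H_i$ is nonincreasing in $i$, the survivors form a final segment of $C_t$. Denote the other indices by $i_1<\dots<i_n$, where $n\ge1$.

Let $H'$ be the maximum of $|q|/\sin\Theta$ up to the start of the rotation with $R_{i_n}$. We choose a number $H$ and a moment called the *pause* as follows.

1) If $i_n$ is retired or $s_{i_n}\le\varphi H'^2$, put $H=H'$ and pause at the start of that rotation.

2) Otherwise $\varphi H'^2<s_{i_n}<\varphi H_{i_n}^2$. Put $H=\sqrt{s_{i_n}/\varphi}$ and pause at the first moment of that rotation at which $|q|=H\sin\Theta$.

In both cases, the maximum of $|q|$ up to the pause is $H\sin\Theta$. In particular,

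$$H\sin\Theta\ge|A_t\mathbf 1|.\tag{15}$$

Every survivor has a clock of at least $\varphi H^2$. In case 1 this holds because $H'=H_j$ for the smallest survivor $j$, if there is one. In case 2 it follows from the order of the clocks. In both cases, every active index among $i_1,\dots,i_n$ has a clock of at most $\varphi H^2$.

*Before the pause.* Decrease each survivor's clock by $\varphi H^2$ during its rotation. There are at most $N-n$ survivors. By Lemma 8, their potentials increase in total by at least

$$\mu V-(N-n)(\mu\varphi H^2+\delta),\tag{16}$$

where $V$ is the total variation of $\Gamma_H(q)$ over their rotations.

In case 2, keep the clock of $i_n$ fixed during its partial rotation. The net change in $q^2$ is positive and $p^2+q^2$ is constant, so $p^2$ has decreased. The diagonal entry has not decreased. Hence the potential of this row has not decreased.

*At the pause.* Retire all active rows among $i_1,\dots,i_n$. Row $i_j$ has at most $j$ nonzero entries. By Lemma 9 and $\Delta_j\le\varphi$, the change in potential is at least

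$$-\mu H^2\sum_{j=1}^n(\varphi-\Delta_j)=-\mu H^2(n\varphi-b_n).\tag{17}$$

*After the pause.* Let $a_*$ and $q_*$ be the values of $a$ and $q$ at the pause. The remaining rotations act orthogonally on $a$ and the $n$ retired rows, and they end with $a=0$. The potential therefore increases by exactly $\|a_*\|^2$. Since $a_*$ has at most $n$ nonzero entries, Lemma 10 gives

$$\|a_*\|^2\ge q_*^2/n\ge\mu\Gamma_H(q_*)-\mu H^2b_n.\tag{18}$$

We also have $V+\Gamma_H(q_*)\ge\Gamma_H(H\sin\Theta)$. In case 2 this holds because $|q_*|=H\sin\Theta$. In case 1, the path defining $V$ attains $|q|=H\sin\Theta$ and ends at $q_*$.

Adding (16)–(18), and using $n\ge1$ and $N\varphi=\Theta$, we find that the total increase is at least

$$\mu H^2(\Theta+\sin\Theta\cos\Theta)-\mu H^2\Theta-(N-1)\delta.$$

By (15), this is at least (14).

All survivors' clocks have decreased by the same amount, and all other indices of $C_t$ are retired. The required order thus persists into the next round.

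### D. Conclusion

After round $m$, every row has one nonzero entry. Retire all remaining active rows, which does not decrease the potential. The total is then $\operatorname{tr}D-m+m\delta=m\delta$.

By (13), the potentials of the rows at their creation sum to

$$-m\ln v-\mu m\sin\Theta\cos\Theta+\mu m\Theta,$$

and the quantities (14) sum to $\mu m\sin\Theta\cos\Theta-m(N-1)\delta$. Therefore

$$m\delta\ge-m\ln v+\mu m\Theta-m(N-1)\delta.$$

By (10), this says that $\ln v\ge N(\mu\varphi-\delta)=-N\ln\cos^2\varphi$, which is (7). ∎

## Appendix B
## Proof of Theorem 5

Write $\varepsilon=\varepsilon_\tau$. For $|\zeta|=1$, each step of (8) is $\sec\varphi_\tau$ times a unitary map. Hence $|\Phi_\tau|^2+|\Psi_\tau|^2=\sec^{2N}\varphi_\tau$ on the circle. At $\zeta=1$ the unitary map is a rotation by $\varphi_\tau$. By (5),

$$\max_{|\zeta|=1}|\Phi_\tau(\zeta)|^2\le1+\varepsilon,\qquad\Phi_\tau(1)=\sec^N\varphi_\tau\cos N\varphi_\tau=\sqrt\varepsilon.\tag{19}$$

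Parseval's identity gives $\sum_j\beta_j^2\le\varepsilon$. By (6), $\sum_j|\beta_j|\le\sqrt{\tau\varepsilon}\le\pi/2$. In particular, $\gamma_t^2<3$ and $\|d_t\|^2\le(1+\pi/2)^2<7$.

We first analyze the algorithm with $\bar z$ in place of $\hat u_t$, keeping the sequence $(z_t)$ fixed. Put $v_t=z_t-\bar z$ for $1\le t\le m$ and $v_t=0$ otherwise. Let $e_t=v_t-\sum_j\beta_jv_{t-j}$. The sequence $(e_t)$ is supported on $[1,m+\tau]$ and sums to zero. For $1\le t\le m$, we have $d_t-\gamma_t\bar z=e_t+\sqrt\varepsilon\,\bar z$. By (19) and Parseval's identity,

$$\begin{aligned}\sum_{t=1}^m\|d_t-\gamma_t\bar z\|^2&\le\sum_{t=1}^{m+\tau}\|e_t+\sqrt\varepsilon\,\bar z\|^2\\&\le(1+\varepsilon)\sum_t\|v_t\|^2+(m+\tau)\varepsilon\|\bar z\|^2\\&\le\sum_t\|v_t\|^2+(m+\tau)\varepsilon.\end{aligned}\tag{20}$$

The last step uses $\sum_t\|v_t\|^2+m\|\bar z\|^2=\sum_t\|z_t\|^2\le m$.

The cost of not knowing $\bar z$ is bounded by the argument of [16], [17]. Put $n_t=1+\sum_{i\le t}\gamma_i^2$ and $h_t=\sum_{i\le t}\gamma_id_i$, so that $z_t-w_t=d_t-\gamma_th_{t-1}/n_t$. Expanding the squares and using $1/n_t+\gamma_t^2/n_t^2\le1/n_{t-1}$ gives

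$$\|z_t-w_t\|^2+\frac{\|h_t\|^2}{n_t}\le\|d_t\|^2+\frac{\|h_{t-1}\|^2}{n_{t-1}}+\frac{\gamma_t^2}{n_t}\|d_t\|^2.$$

We sum over $t$. We have $\sum_t\gamma_t^2/n_t\le\ln n_m\le\ln(1+3\tau)$, and

$$\sum_t\|d_t\|^2-\frac{\|h_m\|^2}{n_m}=\min_u\left(\|u\|^2+\sum_t\|d_t-\gamma_tu\|^2\right).$$

Taking $u=\bar z$ and applying (20) gives

$$Q\le(m+\tau)\varepsilon+1+7\ln(1+3\tau).$$

Since $\tau\varepsilon<3$, Lemma 1a) completes the proof. ∎

## Appendix C
## Proof of Theorem 7

Put $\nu=\beta(1+\beta)$. The identity $(1/\beta-N)^2=2N$ is equivalent to $2N\nu-N^2\beta^2=1$. For vectors $v_1,\dots,v_N$ with sum $T$ and mean $\bar v$, define

$$\ell_i(u):=\|v_i-\beta(T-v_i)\|^2-\|v_i-u\|^2-\varepsilon_\tau^*\|v_i\|^2.$$

Expanding and applying this identity gives

$$\begin{aligned}\ell_i(u)&=2\langle v_i,u-\nu T\rangle+\beta^2\|T\|^2-\|u\|^2\\&=2\langle v_i-\bar v,u-\nu T\rangle-\|\bar v-u\|^2.\end{aligned}\tag{21}$$

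*Upper bound.* For a buffer $B$ with sum $\sigma$, define

$$\Omega(B,u):=2\langle\sigma,u\rangle-\nu\|\sigma\|^2-\nu\sum_{v\in B}\|v\|^2.$$

If $B$ consists of $v_1,\dots,v_N$ with $v_i$ omitted, then $\Omega(B,u)$ equals $-2\langle v_i,u-\nu T\rangle$ plus a quantity independent of $i$. Thus $\ell_i(u)+\Omega(B,u)$ does not depend on $i$.

At trial $t$, apply this to the $N$ vectors formed by the buffer $B_t$ and $z_t$. Denote their sum by $T_t$. Comparing the incoming vector with the discarded one gives

$$\ell_{\rm in}(u)=\ell_{\rm out}(u)+\Omega(B_{t+1},u)-\Omega(B_t,u).$$

For $\|u\|\le1$, we have $\Omega(B_1,u)=0$ and $\Omega(B_{m+1},u)\le1/\nu\le2N$. Let $e_t$ be the discarded vector minus $T_t/N$. Summing with $u=\bar z$ and using (21), we obtain

$$Q\le\varepsilon_\tau^*m+2N+2\Big\|\sum_te_t\Big\|-2\nu\sum_t\langle e_t,T_t\rangle.$$

Conditionally on everything before the $t$th removal, $T_t$ is determined, and $e_t$ has mean zero and second moment at most 1. The last sum therefore has mean zero, and $E\|\sum_te_t\|\le\sqrt m$. Now apply Lemma 1a).

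*Lower bound.* As in [2], the adversary presents one of $N$ fixed vectors that the learner is not using. Here we make the vectors correlated. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^N$ with all pairwise inner products equal to $r=1/(2+\sqrt{2N})$. Since $r=\beta(1+(\tau-1)r)$, the projection of $v_i$ onto the span of the others is $\beta(T-v_i)$. Since $\langle v_i-\bar v,\bar v\rangle=0$, equation (21) gives $\ell_i(\bar v)=0$.

At each trial, $w_t$ lies in the span of some $\tau$ of these vectors. The adversary takes $z_t$ to be the remaining one. Then

$$\|w_t-z_t\|^2-\|\bar v-z_t\|^2\ge\varepsilon_\tau^*.$$

Since $\bar z$ minimizes $\sum_t\|u-z_t\|^2$, summing gives $Q\ge\varepsilon_\tau^*m$, and Lemma 1b) applies. ∎
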